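# WHEN THE STEEPEST-DESCENT CORRECTION CAN BE OMITTED: RIGIDITY AND PSPACE-COMPLETENESS THEOREMS FOR CONSTRAINED PSEUDOINVERSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ is a closed convex subset of a real Hilbert space. The relaxed hybrid steepest-descent method computes $K$-constrained generalized pseudoinverses by adding a slowly vanishing correction to the projected Landweber iteration. We determine when this correction can be omitted. Fix a starting point in $K$ and a normalized step size in $(0,2)$, and let $K$ have dimension at least three. The uncorrected iteration always selects the minimizer of some data-independent function if and only if $K$ is a closed affine subspace, or a ball in such a subspace centered at the starting point. For nonnegative least squares started at zero, the limit has at most twice the minimal norm, and no smaller factor works in all dimensions. For rational data written in binary, it is PSPACE-complete to distinguish whether this limit equals the constrained pseudoinverse or lies at distance at least one from it, although the pseudoinverse itself is computable in polynomial time.

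2020 *Mathematics Subject Classification*: 47J25, 47H09, 65J20, 90C20, 68Q17.

*Key words and phrases*: Hybrid steepest-descent method, Constrained generalized pseudoinverse, Projected Landweber iteration, Implicit regularization, PSPACE-completeness.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto a closed convex set $C$. Given a nonzero bounded linear operator $A$ from $H$ into a Hilbert space, and a vector $b$ of that space, consider the problem

$$\min_{x\in K}\|Ax-b\|^2. \tag{1}$$

Write $S(A,b)$ for its solution set. We call $(A,b)$ *solvable* if $S(A,b)\ne\emptyset$, and *consistent* if $b\in A(K)$. The solution of least norm is the *constrained pseudoinverse* $\hat A_K(b)$. The solution that minimizes a given strongly convex function $\theta$ is the *constrained generalized pseudoinverse* $\hat A_{K,\theta}(b)$.

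The solutions of (1) are the fixed points of the nonexpansive mapping

$$Tx=P_K\big(x-\gamma A^*(Ax-b)\big),\qquad \gamma=\sigma/\|A\|^2,\quad 0<\sigma<2. \tag{2}$$

Hence $\hat A_{K,\theta}(b)$ solves a variational inequality over $\mathrm{Fix}(T)$, to which Yamada's hybrid steepest-descent method [1] applies. Xu and Kim [2] weakened Yamada's control conditions. Zeng, Ansari and Wu [3] then added a relaxation and obtained the following result.

**Theorem 1.1.** (See [3, Theorem 4.1].) *Let $(A,b)$ be solvable, let $\theta'$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $0<\mu<2\eta/\kappa^2$. Suppose that $\{\alpha_n\}\subset[0,1)$ and $\{\lambda_n\}\subset(0,1)$ tend to zero, that $\sum|\alpha_{n+1}-\alpha_n|<\infty$, that $\sum\lambda_n=\infty$ and that $\lambda_n/\lambda_{n+1}\to1$. Then the iteration*

$$u_{n+1}=\alpha_nu_n+(1-\alpha_n)\big[Tu_n-\lambda_{n+1}\mu\,\theta'(Tu_n)\big]$$

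*converges in norm to $\hat A_{K,\theta}(b)$.*

These papers ask how little must be assumed about the parameters. We take up the limiting form of that question: when can the correction $\lambda_{n+1}\mu\theta'$ be left out? What remains is the relaxed projected Landweber iteration.

**Algorithm (P).** Fix $u_0\in K$, $\sigma\in(0,2)$ and $\{\alpha_n\}\subset[0,1)$ such that $\omega_n:=1-\alpha_n$ satisfies $\sum\omega_n=\infty$. With $T$ as in (2), put

$$u_{n+1}=\alpha_nu_n+\omega_nTu_n,\qquad n\ge0.$$

For solvable data this sequence converges weakly to a solution, which we denote by $L(A,b)$. See Eicke [4] for the unrelaxed iteration and [5] for a survey of the nonnegative case. Norm convergence can fail [6, 7]. Our concern is *which* solution is obtained, and this question arises in finite dimensions too.

For $K=H$ the limit is the solution nearest to $u_0$ [8]. An analogous description holds for mirror descent under affine constraints [9]. In the other direction, Vardi and Shamir [10] showed that gradient flow for a single ReLU neuron minimizes no nontrivial regularizer, although it minimizes the norm up to a factor two. Related negative results for stochastic convex optimization are in [11]. We know of no earlier classification of the constraint sets for which projected gradient steps minimize a regularizer.

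We prove the following.

* **Rigidity** (Theorem 3.1). Let $K$ have dimension at least three. The limit of Algorithm (P) is the unique minimizer over $S(A,b)$ of some function independent of $(A,b)$ exactly when $K$ is a closed affine subspace, or a ball in one centered at $u_0$. No regularity of the function is assumed. For every other $K$, two equivalent systems of two linear equations already have different limits.
* **The size of the error** (Theorem 4.1). The elementary bound $\|L(A,b)-u_0\|\le2\operatorname{dist}(u_0,S(A,b))$ is sharp, even within the class of consistent nonnegative least squares problems with $u_0=0$.
* **Complexity** (Theorems 4.2 and 4.3). For nonnegative least squares with $u_0=0$ and rational data in binary, it is PSPACE-hard to decide whether the correction can be omitted in a given instance. For the unrelaxed iteration with $\sigma\le1$, the version with a gap is PSPACE-complete. The hardness concerns high precision: for that iteration, relative accuracy $\tau$ is attainable in time polynomial in the input length and $1/\tau$.

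Thus, for $\theta=\|\cdot\|^2/2$, the vanishing term in Theorem 1.1 turns a PSPACE-hard limit into one computable in polynomial time.

The closest complexity results that we know are the PSPACE-completeness of the output of Dantzig's pivoting rule [12] and the simulation of polynomial-space computations by online gradient descent [13]. In our setting a single nonexpansive mapping is iterated to minimize a single convex quadratic. Moreover, one reduction works for all step sizes and relaxations allowed in Algorithm (P).

Several devices are borrowed. Rotation by many small orthogonal steps appears in Hundal's example [6] and in the characterization of regularizers admitting a representer theorem [14]. Circuits are encoded in quadratic programs through rapidly decreasing weights in [15]. Digit extraction and folding are standard constructions for neural networks [16, 17].

## 2. Preliminaries

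We write $s_+=\max\{s,0\}$ and $(a\otimes a)x=\langle a,x\rangle a$. The first two lemmas are standard.

**Lemma 2.1.** *Let $z\in S=S(A,b)$. Then $S=K\cap(z+\ker A)$, Algorithm (P) converges weakly to a point $L\in S$, and*

$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-(2-\sigma)\gamma\omega_n\|A(u_n-z)\|^2, \tag{3}$$

$$\|u_n-L\|\le2\operatorname{dist}(u_n,S). \tag{4}$$

*Proof.* The first assertion follows from strict convexity of the squared norm. The mapping $T$ is averaged, so the Krasnosel'skii–Mann theorem [18, Section 5.2] gives weak convergence. Next,

$$\|Tx-z\|^2\le\|(I-\gamma A^*A)(x-z)\|^2\le\|x-z\|^2-(2-\sigma)\gamma\|A(x-z)\|^2,$$

and convexity gives (3). Hence $\|L-z\|\le\|u_n-z\|$. The choice $z=P_Su_n$ yields (4). ∎

**Lemma 2.2.** *Let $C$ be convex, let $\ell$ be affine, and let $c_\pm\in C$ satisfy $\pm\ell(c_\pm)\ge\rho>0$. Then, for $x\in C$,*

$$\operatorname{dist}\big(x,C\cap\{\ell=0\}\big)\le\rho^{-1}|\ell(x)|\max_\pm\|x-c_\pm\|.$$

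*Proof.* If $\ell(x)>0$, move from $x$ toward $c_-$ by the fraction $\ell(x)/(\ell(x)-\ell(c_-))\le\ell(x)/\rho$. The other case is symmetric. ∎

The remaining lemmas are needed only in Section 4. Rational numbers are always written in binary.

**Lemma 2.3.** *Let $K=\mathbb R^d_+$ and let $A,b$ be rational. Then $(A,b)$ is solvable, and the following hold.*

(i) (See [19].) *The point $\hat x=\hat A_K(b)$ is computable in polynomial time, by solving two convex quadratic programs. The same holds for $\hat A_{K,\theta}(b)$ if $\theta$ is a given strongly convex rational quadratic.*

(ii) (Hoffman's bound; see [20, Chapter 10].) *There is $\mathcal H\ge1$, with $\log\mathcal H$ bounded by a polynomial in the length of $A$, such that $\operatorname{dist}(x,S(A,b))\le\mathcal H\|A(x-\hat x)\|$ for all $x\in K$.*

**Lemma 2.4.** (See [21].) *It is PSPACE-complete to decide the truth of*

$$\forall \xi_1\,\exists \xi_2\cdots\forall \xi_{m-1}\,\exists \xi_m\ \varphi(\xi_1,\dots,\xi_m), \tag{5}$$

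*where $m\ge2$ is even and $\varphi$ is a Boolean formula.*

**Lemma 2.5.** (See [22, Théorème 1.7] and [23].) *Let $T:H\to H$ be nonexpansive, let $U(t)$ be the semigroup generated by $T-I$, and let $\mathcal J_h=(I+h(I-T))^{-1}$ for $h>0$. Then $\mathcal J_h$ is nonexpansive, and for integers $n,k\ge1$,*

$$\|U(n)x-T^nx\|\le\sqrt n\,\|x-Tx\|,\qquad \|U(n)x-\mathcal J_{n/k}^{\,k}x\|\le\frac{2n}{\sqrt k}\|x-Tx\|.$$

## 3. Relaxed Algorithms without the Steepest-descent Correction

In this section $K$, $u_0\in K$, $\sigma$ and $\{\alpha_n\}$ are fixed, while $(A,b)$ varies. Let $V$ be the closed linear span of $K-u_0$.

**Theorem 3.1.** *Assume that $\dim V\ge3$. The following statements about Algorithm (P) are equivalent.*

(i) *$K=\{u_0+v:v\in V,\ \|v\|\le R\}$ for some $R\in(0,\infty]$.*

(ii) *For every solvable $(A,b)$, the iterates converge in norm to $P_{S(A,b)}u_0$.*

(iii) *There is a function $\theta:K\to\mathbb R$ such that, for every solvable $(A,b)$, the point $L(A,b)$ is the unique minimizer of $\theta$ on $S(A,b)$.*

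(iv) *$L(A,Az)=L(A',A'z)$ whenever $z\in K$ and $A,A'$ are operators of rank two with the same kernel.*

*Proof.* After a translation, $u_0=0$. Taking $\theta=\|\cdot\|^2$ shows that (ii) implies (iii). The two problems in (iv) have the same solution set, so (iii) implies (iv). Step 1 proves that (i) implies (ii). Steps 2–6 assume (iv) and prove (i).

**Step 1.** *(i) implies (ii).* Under (i), $P_Kx$ is a multiple of $P_Vx$. Therefore the iterates and their weak limit $L$ lie in $M=V\cap(V\cap\ker A)^\perp$. Since $S(A,b)\subset L+(V\cap\ker A)$, the point $L$ is the solution of least norm. If $\|L\|=R$, then $\|u_n\|\le\|L\|$, and the convergence is strong.

Suppose that $\|L\|<R$. Then $P_VA^*(AL-b)=0$. Put $B=P_VA^*A|_V$ and

$$y_n=L+(I-\gamma B)(u_n-L),\qquad \nu_n=y_n-P_Ky_n.$$

We have $Tu_n=P_Ky_n$, and so

$$u_{n+1}-L=(I-\omega_n\gamma B)(u_n-L)-\omega_n\nu_n.$$

If $R=\infty$, then $\nu_n=0$. Otherwise $K$ contains the ball in $V$ of radius $\rho=R-\|L\|$ about $L$. This gives $\langle\nu_n,Tu_n-L\rangle\ge\rho\|\nu_n\|$, whence

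$$\|u_{n+1}-L\|^2\le\|u_n-L\|^2-2\rho\omega_n\|\nu_n\|.$$

In either case $\sum\omega_n\|\nu_n\|<\infty$. The products $\prod_{i=m}^n(I-\omega_i\gamma B)$ are nonexpansive. By the spectral theorem they tend strongly to zero on $M$ as $n\to\infty$. Thus $\limsup\|u_n-L\|\le\sum_{i\ge m}\omega_i\|\nu_i\|$ for every $m$, which proves (ii).

**Step 2.** *If $A$ has rank two and $z\in K\cap(\ker A)^\perp$, then $L(A,Az)=z$.* This is clear for $z=0$. Otherwise complete $e_1=z/\|z\|$ to an orthonormal basis $e_1,e_2$ of $(\ker A)^\perp$, and put $A'=\frac12e_1\otimes e_1+e_2\otimes e_2$. For the data $(A',A'z)$,

$$T(tz)=\big(t+\tfrac\sigma4(1-t)\big)z,\qquad 0\le t\le1.$$

The iterates stay in $[0,z]$, where the only solution is $z$. Now apply (iv).

**Step 3.** *A hyperplane section.* Fix a unit vector $a\in V$ and a number $\beta$ strictly between the infimum and supremum of $\langle a,\cdot\rangle$ on $K$. Choose $c_\pm\in K$ with $\pm(\langle a,c_\pm\rangle-\beta)>0$, and put

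$$D=\{x\in K:\langle a,x\rangle=\beta\}.$$

Let $\{\bar u_n\}$ be the iterates for the data $(a\otimes a,\beta a)$. By (3), they are bounded and $\liminf|\langle a,\bar u_n\rangle-\beta|=0$. By Lemma 2.2, the nonincreasing sequence $\operatorname{dist}(\bar u_n,D)$ tends to zero. By (4), $\bar u_n$ converges in norm to some $w\in D$.

We shall prove that $w=\beta a$. Suppose not, and put

$$e=\frac{w-\beta a}{\|w-\beta a\|}\in V\cap a^\perp.$$

Every segment joining points of $K$ on opposite sides of the hyperplane meets $D$. Hence $K$ lies in the affine hull of $D\cup\{c_+\}$. It follows that $D-w$ spans a dense subspace of $V\cap a^\perp$, whose dimension is at least two.

We can therefore choose linearly independent $p,q\in D-w$ with $\langle e,p\rangle\ne0$. For a small $t>0$, let $p'$ be the positive multiple of $p+tq$ having the same inner product with $e$ as $p$. After multiplying $p$ and $p'$ by a common small positive factor, we have

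$$p\ne p',\qquad\langle e,p\rangle=\langle e,p'\rangle\ne0,\qquad w+2p,\ w+2p'\in D.$$

**Step 4.** *Two nearby problems.* For small $\delta>0$ and for $0<\varepsilon\le1$, define

$$z=w+\delta p,\qquad e_z=\frac{z-\beta a}{\|z-\beta a\|},\qquad A_z=a\otimes a+\sqrt\varepsilon\,e_z\otimes e_z.$$

Define $z',e_{z'},A_{z'}$ in the same way from $p'$. Both operators have norm one. The solution set for $(A_z,A_zz)$ is

$$S_z=\{x\in D:\langle e_z,x-z\rangle=0\}.$$

Since $z\in\operatorname{span}\{a,e_z\}$, Step 2 shows that the limit for this problem is $z$. Likewise, the limit for $(A_{z'},A_{z'}z')$ is $z'$.

Put $r=\|p\|+\|p'\|$. We claim that there are constants $C_1,C_2$, independent of small $\delta$ and of $\varepsilon$, such that every $x\in K$ with $\|x-w\|\le3r\delta$ satisfies

$$\operatorname{dist}(x,S_z)^2\le C_1\big(\langle a,x-z\rangle^2+\langle e_z,x-z\rangle^2\big), \tag{6}$$

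the same inequality for $z'$, and

$$\big\|\langle e_z,x-z\rangle e_z-\langle e_{z'},x-z'\rangle e_{z'}\big\|\le C_2\delta^2. \tag{7}$$

Indeed, $e_z$ and $e_{z'}$ equal $e+O(\delta)$. Both vectors in (7) therefore equal $(\langle e,x-w\rangle-\delta\langle e,p\rangle)e+O(\delta^2)$.

For (6), put $\tilde x=P_Dx$. Then $\|\tilde x-w\|\le3r\delta$, and Lemma 2.2 bounds $\|x-\tilde x\|$ by a constant times $|\langle a,x-z\rangle|$. The function $\langle e_z,\cdot-z\rangle$ takes opposite values at $w$ and $w+2\delta p$, of modulus at least $\delta|\langle e,p\rangle|/2$. Applying Lemma 2.2 in $D$ gives

$$\operatorname{dist}(\tilde x,S_z)\le\frac{10r}{|\langle e,p\rangle|}\,|\langle e_z,\tilde x-z\rangle|.$$

These two estimates prove (6).

**Step 5.** *$w=\beta a$.* Let $\{u_n\}$ and $\{u_n'\}$ be the iterates for the two problems. Given a small $\delta\le r$, choose $m$ with $\|\bar u_m-w\|<\delta^2$. The $m$th iterates depend continuously on $\varepsilon$ and equal $\bar u_m$ at $\varepsilon=0$. So we may fix $\varepsilon>0$ such that

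$$\|u_m-w\|<\delta^2,\qquad\|u_m'-w\|<\delta^2.$$

By (3), for $n\ge m$ we have $\|u_n-z\|\le2r\delta$ and $\|u_n'-z'\|\le2r\delta$. Thus (6) and (7) apply to all these iterates.

Put $s_n=\varepsilon\sigma\sum_{i=m}^{n-1}\omega_i$ and $c=(2-\sigma)/(2C_1)$. By (3) and (6),

$$\operatorname{dist}(u_{n+1},S_z)^2\le(1-2c\varepsilon\sigma\omega_n)\operatorname{dist}(u_n,S_z)^2,$$

and similarly for $u_n'$. Together with (4), this gives

$$\|u_n-z\|+\|u_n'-z'\|\le8r\delta\exp(-cs_n).$$

On the other hand, nonexpansiveness and (7) give

$$\|u_n-u_n'\|\le2\delta^2+C_2\delta^2s_n.$$

Choose $n$ with $\delta^{-1/2}\le s_n\le\delta^{-1/2}+2$. Adding the last two estimates and dividing by $\delta$, we obtain

$$\|p-p'\|\le8r\exp(-c\delta^{-1/2})+2\delta+C_2(\delta^{1/2}+2\delta).$$

Letting $\delta\to0$ contradicts $p\ne p'$. Hence $\beta a=w\in K$.

**Step 6.** *$K$ has the form (i).* For every unit vector $a\in V$, the values of $\langle a,\cdot\rangle$ on $K$ form a nondegenerate interval. Step 5 and the closedness of $K$ therefore give

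$$\langle a,z\rangle a\in K\qquad\text{for all } z\in K.$$

Let $z\in K\setminus\{0\}$, and let $v\in V$ be a unit vector at angle $\vartheta$ from $z$. In a plane of $V$ containing both, project $z$ successively onto $k$ lines, turning by $\vartheta/k$ each time. This shows that $\cos^k(\vartheta/k)\|z\|v\in K$. Letting $k\to\infty$ gives $\|z\|v\in K$. Thus (i) holds with $R=\sup_{z\in K}\|z\|$. ∎

The assumption on the dimension cannot be dropped.

**Proposition 3.1.** *If $\dim V\le2$ and $\sigma\le1$, then statement (ii) of Theorem 3.1 holds for every $K$.*

*Proof.* Take $u_0=0$ and work in $V$. The claim is clear if $A|_V$ is injective or zero. Otherwise, in suitable orthonormal coordinates,

$$Tx=P_Ky,\qquad y=\big(x_1+\sigma'(\beta-x_1),\,x_2\big),$$

with $0<\sigma'\le1$ and $\beta\ge0$. Let $\hat x$ be the solution of least norm, so that $\hat x_1=\min\{\beta,\sup_Kx_1\}$.

Let $x\in K$ with $x_1\le\beta$, and put $\nu=y-Tx$. From $\|\nu\|^2\le\langle\nu,y-x\rangle$ we get $\nu_1\ge0$. Hence $(Tx)_1\le\beta$, and so $(Tx)_1\le\hat x_1$. The inequality $\langle\nu,\hat x-Tx\rangle\le0$ now gives

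$$\big(x_2-(Tx)_2\big)\big(\hat x_2-(Tx)_2\big)\le0.$$

By induction, the second coordinate of each iterate lies between $0$ and $\hat x_2$. The limit is thus a solution of norm at most $\|\hat x\|$, so it equals $\hat x$. ∎

**Corollary 3.1.** *Let $K$ be an orthant, a cube, a simplex or a half-space of dimension at least three, or the nonnegative cone of $L^2[0,1]$. For no choice of $u_0\in K$, $\sigma$, $\{\alpha_n\}$ and $\theta$ does Algorithm (P) compute $\hat A_{K,\theta}(b)$ for all consistent data.* ∎

## 4. The Nonnegatively Constrained Pseudoinverse

We first measure how far the limit can be from the pseudoinverse.

**Theorem 4.1.** *For solvable data, $\|L(A,b)-u_0\|\le2\operatorname{dist}(u_0,S(A,b))$. Conversely, fix $\sigma$ and $\{\alpha_n\}$ as in Algorithm (P), and let $0<c<2$. There are $d$ and a consistent pair $(A,b)$ such that, for $K=\mathbb R^d_+$ and $u_0=0$,*

$$\|L(A,b)\|>c\,\|\hat A_K(b)\|.$$

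*Proof.* The upper bound is (4). For the converse, let $N\ge2$, $\Delta=\pi/(N+1)$, $K=\mathbb R_+^{2+N}$ and $z=(1,0,\dots,0)$. Write $x-z=(v,s)\in\mathbb R^2\times\mathbb R^N$. Put $\vartheta_k=\pi-k\Delta$ and $a_k=(-\sin\vartheta_k,\cos\vartheta_k)$. Consider the equations

$$\varepsilon_k\big(s_k+\Delta N^{-1/2}\langle a_k,v\rangle\big)=0,\qquad1\le k\le N,$$

with weights $\varepsilon_k>0$ to be chosen. Let $A_kx=b_k$ denote the first $k$ of them, with solution set $S_k\ni z$ in $K$ and limit $w_k$. Put $w_0=0$. On $S_k$, the vector $v$ lies in the sector of polar angles $[0,\vartheta_k]$.

**Step 1.** *The total squared residual can be made small.* By (3), $\|w_k-z\|\le1$. The $s$-coordinates of $w_k$ lie in $[0,\Delta N^{-1/2}]$, those of index greater than $k$ being zero. Rotate its $v$-part by at most $\Delta$ and adjust $s$. This shows that

$$\operatorname{dist}(w_k,S_{k+1})^2\le2\Delta^2.$$

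Let $I_k=\sum_n\gamma\omega_n\|A_ku_n-b_k\|^2$, computed along the iteration for $(A_k,b_k)$. With $\varepsilon_1=1$, inequality (3) gives $I_1\le2\Delta^2/(2-\sigma)$.

Suppose that $\varepsilon_1,\dots,\varepsilon_k$ have been chosen. Take $m$ such that the $m$th iterate for $(A_k,b_k)$ has squared distance less than $3\Delta^2$ from $S_{k+1}$. The step size and the iterates up to time $m$ for $(A_{k+1},b_{k+1})$ are continuous in $\varepsilon_{k+1}$ at zero. Use this for the first $m$ terms of $I_{k+1}$, and use (3) for the rest. For small $\varepsilon_{k+1}>0$ we get $I_{k+1}\le I_k+4\Delta^2/(2-\sigma)$. Hence

$$I_N\le4N\Delta^2/(2-\sigma).$$

**Step 2.** *The distance from $z$ is almost preserved.* Let $(A,b)=(A_N,b_N)$, let $x\in K$ satisfy $\|x-z\|\le1$, and put $y=x-\gamma A^*(Ax-b)$. Then $\|y-z\|\le1$, so $y_1\ge0$. Consequently $y-Tx$ is orthogonal to $Tx-z$, and

$$\|Tx-z\|^2\ge\|y-z\|^2-\|y-x\|^2=\|x-z\|^2-2\gamma\|Ax-b\|^2.$$

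Also $\|Tx-x\|^2\le2\gamma\|Ax-b\|^2$. It follows that

$$\|u_{n+1}-z\|^2\ge\|u_n-z\|^2-4\gamma\omega_n\|Au_n-b\|^2.$$

Thus $w_N-z=(v,s)$ satisfies $\|v\|^2\ge1-4I_N-\Delta^2$. Therefore $\|w_N\|\ge1+\|v\|\cos\Delta\to2$ as $N\to\infty$, whereas $\|\hat A_K(b)\|\le\|z\|=1$. ∎

From now on $K$ is a finite-dimensional nonnegative orthant and $u_0=0$. We turn to the question whether the correction can be omitted in an individual instance.

**Theorem 4.2.** *From a sentence (5) one can construct in polynomial time a rational matrix $A$ and a rational vector $b$ such that $\|A\|=2$, the set $S(A,b)$ is a half-line, and the following hold for every $\sigma$ and $\{\alpha_n\}$ allowed in Algorithm (P).*

(i) *If (5) is false, then $L(A,b)=\hat A_K(b)$.*

(ii) *If (5) is true, then $\|L(A,b)-\hat A_K(b)\|\ge1$.*

*Proof.* One slowly increasing coordinate will serve as a clock. It drives counters that evaluate (5), and the answer is recorded along $\ker A$.

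**Step 1.** *A program.* Consider the complete binary tree whose leaves carry the values of $\varphi$ in lexicographic order. Declare an internal node true exactly when neither child is true. Since $\neg\exists\,\neg\exists$ is equivalent to $\forall\,\exists$, the root has the truth value of (5).

Take counters $R_1,\dots,R_{m+1}$, initially zero, and put $R_0\equiv0$. The instruction $\mathrm{INC}_k$ adds one to $R_k$ if $R_{k-1}=0$, and otherwise does nothing. The instruction $\mathrm{CLR}_k$ sets $R_k$ to zero. For $i=1,\dots,2^m$, perform the following block:

1. If the $i$th leaf is true, execute $\mathrm{INC}_1$.
2. For $k=1,\dots,m$, if $2^k$ divides $i$, execute $\mathrm{INC}_{k+1}$ and then $\mathrm{CLR}_k$.
3. If $i=2^m$, execute $\mathrm{CLR}_{m+1}$.

By induction on $k$, just before $\mathrm{INC}_{k+1}$ the counter $R_k$ equals the number of true children of the node of height $k$ just completed. So the counters stay in $\{0,1,2\}$, and all end at zero. If (5) is false, $R_{m+1}$ is always zero. If (5) is true, $R_{m+1}=1$ during the last $\mathrm{CLR}_m$.

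Give each potential instruction its own time slot, and pad the blocks with idle slots to a common length that is a power of two. Number the slots $0,\dots,N-1$, where $N=2^\nu$ and $\nu=O(m)$. The instruction in a slot is computed from the binary digits of its number by a Boolean circuit constructible in polynomial time.

**Step 2.** *A continuous version.* Put

$$\psi(t)=(1-|4t-2|)_+,\qquad\chi(t)=t_+-(t-1)_+.$$

The function $\psi$ is supported in $[\frac14,\frac34]$ and has integral $\frac14$. Let $f_k(t)$ be the sum of $\psi(t-i)$ over the slots $i$ containing $\mathrm{INC}_k$. Define $g_k(t)$ in the same way for $\mathrm{CLR}_k$. For $v=(t,r_1,\dots,r_{m+1})\ge0$, with $r_0=0$, set

$$F_0(v)=1,\qquad F_k(v)=4\big(f_k(t)-r_{k-1}\big)_+-8g_k(t)-\chi(t-N)\quad(1\le k\le m+1).$$

These functions are bounded by $9$ in modulus and are $53$-Lipschitzian for the maximum norm.

Define the components of $X(s)=(X_0(s),\dots,X_{m+1}(s))$ successively by

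$$X_k(s)=\max_{0\le s'\le s}\int_{s'}^sF_k(X(t))\,dt. \tag{8}$$

Thus $X_k$ moves with velocity $F_k$ but is stopped at zero. It is $9$-Lipschitzian, and $X_0(s)=s$.

During a slot containing $\mathrm{INC}_k$, the component $X_k$ gains one if $R_{k-1}=0$ and is constant otherwise. During a slot containing $\mathrm{CLR}_k$, it decreases from a value at most two to zero. In other slots it is constant. Hence $X_1,\dots,X_{m+1}$ reproduce the counters at integer times, and they vanish for $s\ge N$.

**Step 3.** *Expression by positive parts.* The functions $F_k$ can be evaluated with polynomially many positive parts of integer affine forms, as follows. Note that $|t|=t_++(-t)_+$.

Starting with $c_\nu=\min\{t,N\}$, put $c_i=|c_{i+1}-2^i|$ for $i=\nu-1,\dots,0$. Each fold preserves the distance to $\mathbb Z+\frac12$, and $c_0\in[0,1]$. Hence

$$\psi(c_0)=\sum_{i=0}^{N-1}\psi(t-i)\qquad(t\ge0).$$

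Starting with $q_\nu=t$, put $\beta_i=\chi(4(q_{i+1}-2^i))$ and $q_i=q_{i+1}-2^i\beta_i$. Whenever $\psi(c_0)>0$, the $\beta_i$ are the binary digits of $\lfloor t\rfloor$.

Feed them into a NOR circuit for the statement "this slot does not contain $\mathrm{INC}_k$", evaluating NOR as $(1-\beta-\beta')_+$. Its output $o$ is always nonnegative, and $f_k=(\psi(c_0)-o)_+$ for all $t\ge0$. The same construction gives $g_k$.

We obtain a list of variables $y_1,\dots,y_J$ and integer affine forms $\ell_j(y_1,\dots,y_{j-1})$. The variables are of two kinds.

* The *slow variables* are $t,r_1,\dots,r_{m+1}$, in this order, with $y_1=t$. For these, let $G_j(v)$ be the corresponding component of $v$.
* The others are *gates*, for which $G_j(v)=\ell_j(G(v))_+$.

The forms of the slow variables are chosen so that the values $\ell_j(G(v))$ are $F_0(v),\dots,F_{m+1}(v)$ respectively. The last variable is an additional gate, with $\ell_J=2r_{m+1}-1$.

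We may assume that $G(0)=0$. Indeed, treat the gates in order. If a gate has a form $\ell$ with positive constant term, replace it by the gate $(-\ell)_+$ and substitute $\ell_+=\ell+(-\ell)_+$ in later forms.

Let the integer $W\ge2$ bound the sum of the moduli of the coefficients of each $\ell_j$, including the constant term. The substitutions raise the original bound to a power at most $O(J)$. So $J$ and $\log W$ are polynomially bounded. Each $G_j$ is $W^j$-Lipschitzian for the maximum norm and depends only on slow variables of index at most $j$.

**Step 4.** *The least squares problem.* Put

$$\Theta=N+3,\qquad\zeta=\frac{(106\Theta)^{-m-2}}{10},\qquad\varepsilon=\frac{\zeta}{1000J\Theta W^{J+1}},$$

$$B_j=(2W/\varepsilon)^j,\qquad\delta=\frac{\varepsilon^2}{2JW^2B_J}.$$

All these numbers have polynomial length. Let $a_j=\varepsilon$ for slow variables and $a_j=1$ for gates. Introduce two more variables $y_+,y_-$, and define

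$$\rho_j=a_jy_j-\ell_j(y)\quad(j\le J),\qquad\rho_{J+1}=y_+-y_--y_J.$$

The unknowns of our problem are $x_j=\delta^jy_j$, $x_\pm=\delta^{J+1}y_\pm$ and one further coordinate $x_0$. Define $A$ and $b$ by

$$Ax-b=\big(2x_0,\ \delta\rho_1,\ \dots,\ \delta^{J+1}\rho_{J+1}\big).$$

The block of $A$ not involving $x_0$ has norm at most $\sqrt2+(J+1)\delta W<2$. Thus $\|A\|=2$ and $\gamma<\frac12$. By triangularity, $\ker A$ is spanned by the vector $\mathbf k$ with $x_+=x_-=1$ and all other coordinates zero.

In Algorithm (P), $x_0$ remains zero. The other coordinates satisfy

$$y_j^{n+1}=\alpha_ny_j^n+\omega_n\big[(1-\gamma a_j^2)y_j^n+\gamma\big(a_j\ell_j(y^n)-E_j^n\big)\big]_+, \tag{9}$$

$$y_\pm^{n+1}=\alpha_ny_\pm^n+\omega_n\big[y_\pm^n\mp\gamma\rho_{J+1}(y^n)\big]_+, \tag{10}$$

where

$$E_j^n=\sum_{i=j+1}^{J+1}\delta^{2(i-j)}\rho_i(y^n)\frac{\partial\rho_i}{\partial y_j}.$$

We claim that the convex set defined by $y\ge0$, $y_j\le B_j$ and $y_++y_-\le B_J$ is invariant. On this set $|\rho_i|\le2WB_J$, and so

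$$|E_j^n|\le2JW^2B_J\delta^2\le\varepsilon^2. \tag{11}$$

The expression in square brackets in (9) is then a convex combination of $y_j^n$ and a number at most $WB_{j-1}/\varepsilon+1\le B_j$.

The two expressions in square brackets in (10) have sum $y_+^n+y_-^n\le B_J$. Their difference is

$$(1-2\gamma)(y_+^n-y_-^n)+2\gamma y_J^n\in[-B_J,B_J].$$

Each is therefore at most $B_J$, and so is the sum of their positive parts. This proves the claim, and (11) holds for all $n$. We also see that $y_+^n+y_-^n$ is nondecreasing.

**Step 5.** *The gates follow the slow variables.* Let $v^n=(t^n,r_1^n,\dots,r_{m+1}^n)$ be the vector of slow variables at time $n$. Put $h_n=\gamma\omega_n\varepsilon\le\varepsilon$. For a slow variable, (9) reads

$$y_j^{n+1}=y_j^n+\max\{-\omega_ny_j^n,\ h_n\Phi_j^n\},\qquad\Phi_j^n=\ell_j(y^n)-\varepsilon y_j^n-E_j^n/\varepsilon. \tag{12}$$

We prove by induction on $j$ that, for all $n$,

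$$e_j^n:=|y_j^n-G_j(v^n)|\le31jW^j\varepsilon,\qquad\text{and}\qquad|\Phi_j^n|\le30\ \text{ if $y_j$ is slow}. \tag{13}$$

Suppose that $y_j$ is slow. Then $e_j^n=0$, and the induction hypothesis gives $|\ell_j(y^n)|\le10$. The convex combination in (9) shows that $\varepsilon y_j^n\le11$ for all $n$. Hence $|\Phi_j^n|\le30$. In particular, $|y_j^{n+1}-y_j^n|\le30h_n$.

Suppose that $y_j$ is a gate. For $y\ge0$ and real $\ell$,

$$\big|[(1-\gamma)y+\gamma\ell]_+-\ell_+\big|\le(1-\gamma)|y-\ell_+|.$$

Apply this with $\ell=\ell_j(G(v^n))$. By (11) and the induction hypothesis,

$$e_j^{n+1}\le(1-\gamma\omega_n)e_j^n+\gamma\omega_n\big(31(j-1)W^j\varepsilon+\varepsilon^2\big)+30W^jh_n.$$

Since $e_j^0=0$, this gives (13).

Let $y_j$ be the slow variable associated with $F_k$. By (11), (13) and the choice of $\varepsilon$,

$$\Phi_j^n\le F_k(v^n)+\zeta\ \text{ for all }n,\qquad\Phi_j^n\ge F_k(v^n)-\zeta\ \text{ if }y_j^n\le30\Theta. \tag{14}$$

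**Step 6.** *The slow variables follow the program.* Put $s_n=\sum_{i<n}h_i$, so that $s_n\to\infty$. We show that

$$\|v^n-X(s_n)\|_\infty\le\tfrac1{10}\qquad\text{whenever }s_n\le\Theta. \tag{15}$$

For such $n$, all slow variables are at most $30\Theta$, so both parts of (14) apply. Fix a slow variable $y_j$, associated with $F_k$, and set

$$Z^n=\max_{0\le i\le n}\sum_{l=i}^{n-1}h_l\Phi_j^l.$$

Then $Z^0=0$ and $Z^{n+1}=(Z^n+h_n\Phi_j^n)_+$. Induction using (12) gives

$$Z^n\le y_j^n\le Z^n+30\varepsilon.$$

For the upper bound, note that if the first entry of the maximum in (12) is the larger, then $y_j^{n+1}\le y_j^n\le30\varepsilon$.

Let $D$ bound the errors in (15) for the preceding slow variables, with $D=0$ for the clock. For $l<n$ and $s\in[s_l,s_{l+1}]$,

$$|\Phi_j^l-F_k(X(s))|\le\zeta+53(D+9\varepsilon).$$

Restricting $s'$ in (8) to the points $s_i$ changes the maximum by at most $9\varepsilon$. Hence

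$$|y_j^n-X_k(s_n)|\le\Theta(\zeta+53D+477\varepsilon)+39\varepsilon\le53\Theta(D+\zeta).$$

By induction, this error is at most $(106\Theta)^{k+1}\zeta\le\frac1{10}$. This proves (15).

Now choose $n_1$ with $N+2\le s_{n_1}\le\Theta$. Then $t^{n_1}\ge N+1$ and $r_{m+1}^{n_1}\le\frac1{10}$. By (14), the clock increases whenever it is at most $N+2$. It changes by less than one in each step. So $t^n\ge N+1$ for all $n\ge n_1$. For these $n$ we have $F_{m+1}(v^n)=-1$, and (12) and (14) give

$$r_{m+1}^n\le\tfrac1{10}\qquad(n\ge n_1). \tag{16}$$

**Step 7.** *The limit.* Whenever $r_{m+1}^n\le\frac1{10}$, we have $\ell_J(y^n)-E_J^n<0$. Then (9) gives

$$y_J^{n+1}\le(1-\gamma\omega_n)y_J^n. \tag{17}$$

By (16), $y_J=0$ at the limit $L=L(A,b)$. Every solution has $\rho_{J+1}=0$, because $y_+-y_-$ is unrestricted and occurs in no other residual. Hence $y_+=y_-$ at $L$. Call this common value $y_*$.

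By Lemma 2.1, $S(A,b)=K\cap(L+\mathbb R\mathbf k)$. This is a half-line. Its endpoint has $x_\pm=0$ and is the solution of least norm. Therefore

$$L-\hat A_K(b)=\delta^{J+1}y_*\mathbf k.$$

Suppose that (5) is false. By (15) and (16), inequality (17) holds for all $n$, so $y_J^n\equiv0$. By (10), $y_\pm^n\equiv0$. Thus $y_*=0$.

Suppose that (5) is true. Then $X_{m+1}=1$ on an interval of length one in $[0,N]$. While $s_n$ lies in this interval, (13) and (15) give $y_J^n\ge\frac12$. If $y_+^n+y_-^n$ never exceeded $\frac14$, each of these steps would increase $y_+$ by at least $h_n/(4\varepsilon)$. The total increase would be at least $(1-\varepsilon)/(4\varepsilon)>\frac14$, a contradiction. Since $y_+^n+y_-^n$ is nondecreasing, $y_*\ge\frac18$.

Finally, replace $b$ by $8\delta^{-J-1}b$. This multiplies the iterates and the solution set by the same factor, and gives (i) and (ii). ∎

**Theorem 4.3.** *Let the input consist of rational $A,b,\gamma$ with $0<\gamma\|A\|^2\le1$, and let $K$ be the nonnegative orthant. Put $\hat x=\hat A_K(b)$, and let $L$ be the limit of*

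$$u_0=0,\qquad u_{n+1}=P_K\big(u_n-\gamma A^*(Au_n-b)\big).$$

(i) *Distinguishing between $L=\hat x$ and $\|L-\hat x\|\ge1$, given that one of them holds, is PSPACE-complete.*

(ii) *Computing a point within distance $\frac14$ of $L$ is PSPACE-hard, even for consistent data.*

(iii) *For $\tau\in(0,1)$, a point within distance $\tau\|\hat x\|$ of $L$ can be computed in time polynomial in the input length and $1/\tau$.*

*Proof.* By (3), (4) and Lemma 2.3(ii),

$$\|u_n-L\|\le2\|\hat x\|\exp\big(-n\gamma/(2\mathcal H^2)\big). \tag{18}$$

(i) Hardness follows from Lemma 2.4 and Theorem 4.2. For membership, (18) provides an integer $n_0$ of polynomial length with $\|u_{n_0}-L\|\le\frac1{20}$. Since $T$ is nonexpansive, rounding errors accumulate at most additively. So $u_{n_0}$ can be computed to within $\frac1{20}$ in polynomial space. Compare the result with $\hat x$, using Lemma 2.3(i).

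(ii) Take $(A,b)$ from Theorem 4.2, $\gamma=\frac18$, and $n_0$ as above. Put $c=b-A\hat x$, so that $\|c\|\le\|b\|$. Add a variable $\xi\ge0$ and consider

$$Ax+\epsilon\xi c=b,$$

where $\epsilon>0$ and $\epsilon\|b\|\le1$. This system has the nonnegative solution $(L,1/\epsilon)$, and its matrix has squared norm at most $5$.

Let $(\tilde u_n,\xi_n)$ be its iterates. The residual norm is nonincreasing along them, so $|\xi_{n+1}-\xi_n|\le\epsilon\|b\|^2$. Nonexpansiveness then gives $\|\tilde u_n-u_n\|\le n^2\epsilon^2\|b\|^3$. We can therefore choose $\epsilon$ of polynomial length such that

$$\|\tilde u_{n_0}-L\|\le\tfrac1{10},\qquad\epsilon\xi_n\le1\ \ (n\le n_0),\qquad|\xi_{n+1}-\xi_n|\le\tfrac1{20}\ \ (n\ge0).$$

The vector $A^*c$ is an outward normal to $K$ at $L$. Hence, as long as $\epsilon\xi_n\le1$, the point $L$ is fixed by the nonexpansive mapping that updates $\tilde u_n$. From time $n_0$ on, the bound $\|\tilde u_n-L\|\le\frac1{10}$ thus persists up to and including the first index with $\epsilon\xi_n>1$, if there is one. At that index the iterate is within $\frac3{20}$ of $(L,1/\epsilon)$, and by (3) it remains so.

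In either case $\|\lim\tilde u_n-L\|\le\frac3{20}$. An approximation of the new limit to within $\frac14$ determines $L$ to within $\frac25$, and so decides (5).

(iii) Put $f(x)=\frac12\|Ax-b\|^2$. The standard estimates for projected gradient steps [24] are

$$f(u_n)-f(\hat x)\le\frac{\|\hat x\|^2}{2\gamma n},\qquad f(u_n)-f(u_{n+1})\ge\frac{\|u_n-u_{n+1}\|^2}{2\gamma}.$$

The step lengths are nonincreasing. Summing the second estimate from $n/2$ to $n-1$ therefore gives $\|u_n-Tu_n\|\le2\|\hat x\|/n$ for even $n$. By Lemma 2.5,

$$\|u_{2n}-\mathcal J_{n/k}^{\,k}u_n\|\le6\|\hat x\|/\sqrt k\qquad(n\ge k,\ n\text{ even}).$$

By (18), there is a polynomially bounded integer $q\ge1$ such that $\|u_n-L\|\le\tau\|\hat x\|/3$ for $n\ge2^q$. Let $k$ be the least even integer with $k\ge(18q/\tau)^2$. Compute $u_k$ directly. Then apply $\mathcal J_{n/k}^{\,k}$ successively for $n=k,2k,\dots,2^{q-1}k$. By nonexpansiveness, the result is within $2\tau\|\hat x\|/3$ of $L$.

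It remains to evaluate the resolvents. We have $\mathcal J_hx=(x+hv)/(1+h)$, where $v=T\big((x+hv)/(1+h)\big)$. This equation is the optimality condition of a quadratic program over $K$ with the positive definite Hessian $I-\frac h{1+h}(I-\gamma A^*A)$. It is solvable in polynomial time [19]. Rounding to polynomially many bits after each step adds a total error of at most $\tau\|\hat x\|/3$. ∎

**Remark 4.1.** Theorem 3.1 excludes a function $\theta$ chosen independently of the data. Theorem 4.3 and Lemma 2.3(i) also restrict data-dependent choices. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time procedure assigns to each $(A,b,\gamma)$ a strongly convex rational quadratic $\theta$ with $\|\hat A_{K,\theta}(b)-L\|\le\frac14$. The gap in our construction is exponentially small relative to $\|\hat x\|$. By Theorem 4.3(iii), an inverse-polynomial relative gap is impossible unless $\mathrm P=\mathrm{PSPACE}$.

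## References

1. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, Amsterdam, 2001, 473-504.
2. H. K. Xu and T. H. Kim, Convergence of hybrid steepest-descent methods for variational inequalities, *J. Optim. Theory Appl.*, **119** (2003), 185-201.
3. L. C. Zeng, Q. H. Ansari and S. Y. Wu, Strong convergence theorems of relaxed hybrid steepest-descent methods for variational inequalities, *Taiwanese J. Math.*, **10** (2006), 13-29.
4. B. Eicke, Iteration methods for convexly constrained ill-posed problems in Hilbert space, *Numer. Funct. Anal. Optim.*, **13** (1992), 413-429.
5. C. Clason, B. Kaltenbacher and E. Resmerita, Regularization of ill-posed problems with non-negative solutions, arXiv:1805.01722.
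6. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35-61.
7. H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.
8. H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.
9. S. Gunasekar, J. Lee, D. Soudry and N. Srebro, Characterizing implicit bias in terms of optimization geometry, *Proc. ICML*, 2018.
10. G. Vardi and O. Shamir, Implicit regularization in ReLU networks with the square loss, *Proc. COLT*, 2021.
11. A. Dauber, M. Feder, T. Koren and R. Livni, Can implicit bias explain generalization? Stochastic convex optimization as a case study, *Proc. NeurIPS*, 2020.
12. J. Fearnley and R. Savani, The complexity of the simplex method, *Proc. STOC*, 2015.
13. V. Chatziafratis, T. Roughgarden and J. R. Wang, On the computational power of online gradient descent, *Proc. COLT*, 2019.
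14. F. Dinuzzo and B. Schölkopf, The representer theorem for Hilbert spaces: a necessary and sufficient condition, *Proc. NIPS*, 2012.
15. J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *Proc. STOC*, 2024.
16. P. L. Bartlett, V. Maiorov and R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, *Neural Comput.*, **10** (1998), 2159-2173.
17. M. Telgarsky, Benefits of depth in neural networks, *Proc. COLT*, 2016.
18. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
19. M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.*, **20** (1980), 223-228.
20. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
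21. L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time, *Proc. STOC*, 1973, 1-9.
22. H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.
23. M. G. Crandall and T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, *Amer. J. Math.*, **93** (1971), 265-298.
24. A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183-202.
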